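# Root-n-accurate diffusion metrics in near-linear time from coarse kernel envelopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We compute the Sinkhorn diffusion metric of $n$ points with error $\epsilon$, relative to the underlying inverse energies, using $\widetilde O(n+\epsilon^{-2})$ expected operations and kernel evaluations in the exact-real model. The kernel must be known within a polylogarithmic factor as a sum of weighted cliques with polylogarithmic overlap. The bound involves no smoothness, sampling model, numerical rank or spectral gap. For this class of kernels and $\epsilon\ge1/n$, it is optimal up to logarithms. Near-linear work therefore gives error $o(n^{-1/2})$, an accuracy at which spectral sparsification requires quadratic work.

The method applies in every ambient dimension, at a cost linear in that dimension. It covers Cauchy-type kernels on arbitrary point sets with polynomially bounded ratio of diameter to kernel width. It also covers Gaussian kernels of variance $t$ on sets of bounded doubling dimension that are connected at radius $O(\sqrt{t\log n})$. The main step constructs a nearly unbiased estimate of the nonlinear Sinkhorn scale whose covariance lies below a prescribed diagonal matrix.

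**Keywords:** diffusion metric, Sinkhorn normalization, kernel sampling, Laplacian solver, query complexity.

**Mathematics Subject Classification (2020):** 65C05, 65F10, 68W20, 62G20.

## 1 Introduction

A sample diffusion metric is obtained by forming a kernel matrix, scaling it to be doubly stochastic, and inverting the resulting Laplacian. In regular statistical models its fluctuation has order $n^{-1/2}$, and a numerical method used for inference must be more accurate than that. Schubr [18] reaches this accuracy with work $O(n^{1+\eta})$ for a smooth positive density on a flat torus at slowly decreasing bandwidths. That method replaces the kernel by a Fourier sum with error $O(n^{-30})$.

Such expansions become expensive in high dimension. Random sparsification is much less sensitive to dimension, but accuracy $\epsilon$ costs about $n\epsilon^{-2}$ entries. At $\epsilon=n^{-1/2}$ this is the whole matrix.

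We replace the product $n\epsilon^{-2}$ by the sum $n+\epsilon^{-2}$. The algorithm needs only a coarse description of the kernel, called an envelope, which tells it where to sample. Its guarantee holds for every kernel with such an envelope, however small the spectral gap. A matching lower bound shows that, for this class, $n^{-1/2}$ is the best accuracy available in near-linear time, up to logarithms. The method also computes an isolated group of low Laplacian eigenvalues.

Arithmetic, comparisons, elementary functions and uniform random draws have unit cost. So does one kernel evaluation, unless an ambient dimension is displayed. The powers of the logarithm are large, and the result concerns asymptotic complexity.

### 1.1 Relation to previous work

The target and the accuracy requirement come from [18]. Wormell–Reich [21] and Kessler–Magnet–Feydy [12] study Sinkhorn-normalized diffusion operators. Altschuler–Bach–Rudi–Niles-Weed [3] accelerate scaling by accurate low-rank approximation, and Li–Yu–Li–Meng [16] do so by sparsifying the kernel.

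Spectral sparsifiers [20] use $\widetilde O(n\epsilon^{-2})$ edges. Alman–Chu–Schild–Song [2] build them for Cauchy-type kernels in high dimension with leading work $n^{1+o(1)}\epsilon^{-2}$. Under the strong exponential time hypothesis, they also exclude almost-linear Laplacian solvers for the Cauchy kernel with polylogarithmic dependence on $1/\epsilon$. Related algorithms use kernel density estimation [5, 6, 19]. Jambulapati–Sidford [11] sketch inverse Laplacian forms of an explicitly given graph in size $\widetilde O(n/\epsilon)$, which is $n^{3/2}$ at our accuracy. The local solver of Andoni–Krauthgamer–Pogrow [4] depends polynomially on the condition number. We know of no earlier gap-independent bound for the normalized metric that is additive in $n$ and $\epsilon^{-2}$.

Several ingredients are established:

- For a linear function of the kernel, the additive bound is the principle of incomplete U-statistics [7].
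- Independent factors give unbiased estimates of matrix polynomials and truncated inverses [1, 13]. Inversion bias is studied in [10].
- Quadratic equations have expansions over trees with independent branches, as in [15].
- Our pilot uses the damped iteration of unbalanced transport [9], and our sampling budgets use the majorant series of Rubio de Francia [17].

The new difficulty is that the normalization is unknown and nonlinear. Near-linear work determines a typical row sum only to inverse-polylogarithmic accuracy, and the metric may depend heavily on a few rows at a bottleneck. We remove the bias by a recursion over intervals that reuses subtrees while keeping sibling branches independent. We control the noise through its full covariance, and assign samples according to the energy of the current iterate. Section 3 gives the algorithm, Sections 4 and 5 analyze it, and Section 6 constructs envelopes.

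## 2 Target, access model and main theorem

Let $n\ge3$. Throughout, $K$ is a symmetric $n\times n$ matrix with entries in $[0,1]$ and unit diagonal, and its nonzero entries form a connected graph. Repeated sample points are allowed. The symbol $\circ$ denotes the entrywise product. Quotients, exponentials and the order $\le$ are also entrywise, while $\preceq$ is the order of quadratic forms. We write $\|v\|_B^2=v^TBv$.

The function $x\mapsto\frac12\sum K_{ij}e^{x_i+x_j}-\sum x_i$ is strictly convex and coercive. Hence there is a unique $a>0$ with $a\circ Ka=1$. The unit diagonal gives $a_i\le1$, and then $a_i\ge1/n$. Put

$$P=\operatorname{diag}(a)K\operatorname{diag}(a),\qquad L_\pm=I\pm P.$$

The matrix $L_+$ is positive definite and $L_-$ has range $1^\perp$. A dagger denotes the pseudoinverse.

Fix the number $p$ of scores. Let $g_1,\dots,g_p\in1^\perp$ be the centered vectors of score values. For a bandwidth $t>0$ define

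$$G_{\alpha\beta}=\frac t{2n}g_\alpha^T(L_-^\dagger-L_+^{-1})g_\beta,\qquad E_\alpha=\frac t{2n}g_\alpha^T(L_-^\dagger+L_+^{-1})g_\alpha. \tag{2.1}$$

Then $G$ is the empirical metric of [18, (2.5)] for the kernel $K$. The inverse energies $E_\alpha$ set the scale of the error. If $K\succeq0$, then

$$G_{\alpha\alpha}\le E_\alpha\le G_{\alpha\alpha}+t|g_\alpha|^2/n.$$

For $\kappa\ge2$, a **$\kappa$-envelope** of $K$ is a list of nonempty sets $Q\subset\{1,\dots,n\}$ with weights $\omega_Q>0$. Each index must belong to at most $\kappa$ sets, and

$$K\le\bar K\le\kappa K,\qquad \bar K_{ij}=\sum_{Q\ni i,j}\omega_Q. \tag{2.2}$$

The algorithm receives this list and may query entries of $K$.

**Theorem 2.1 (Additive work bound).** *Given a $\kappa$-envelope and $0<\epsilon\le1/2$, the algorithm of Section 3 performs each task below with expected work*

$$(n+\epsilon^{-2})\,\{\kappa\log(n/\epsilon)\}^{O(1)}, \tag{2.3}$$

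*where the exponent is absolute.*

1. *For $L\in\{L_-,L_+\}$ and $g\in\operatorname{ran}L$, it returns a vector that agrees, with probability at least $1-\epsilon$, with a random vector $\widehat v$ satisfying*

$$\mathbb E\,|f^T(\widehat v-L^\dagger g)|^2\le\epsilon^2\|f\|_{L^\dagger}^2\|g\|_{L^\dagger}^2\qquad\text{for every }f\in\operatorname{ran}L. \tag{2.4}$$

2. *It returns $\widetilde G$ such that, with probability at least $1-\epsilon$,*

$$|\widetilde G_{\alpha\beta}-G_{\alpha\beta}|\le\epsilon\sqrt{E_\alpha E_\beta}\qquad\text{for all }\alpha,\beta. \tag{2.5}$$

**Theorem 2.2 (Optimality).** *There are $c,\epsilon_0>0$ with the following property for large even $n$ and $\epsilon\le\epsilon_0$. Suppose an algorithm achieves (2.5) with probability at least $2/3$, for $p=1$ and every positive definite $K$ supplied with a $3$-envelope. Then its worst-case expected number of kernel queries is at least $c\min\{n^2,\epsilon^{-2}\}$, and its worst-case expected work is at least $cn$.*

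If all entries of $K$ are at least $1/\kappa$, one set of weight one is an envelope. This covers a Gaussian kernel at fixed bandwidth on a bounded set in any dimension. The next result allows small bandwidths and needs no envelope as input.

**Corollary 2.3 (Geometric kernels).** *The conclusion of Theorem 2.1(2) holds in the following cases.*

1. *The points $x_i\in\mathbb R^D$ are arbitrary and $K_{ij}=(1+|x_i-x_j|^2/t)^{-s}$, with $s>0$ fixed. With $\Delta=2+\operatorname{diam}\{x_i\}/\sqrt t$, the expected work is*
$$D(n+\epsilon^{-2})\log^{O_s(1)}(n\Delta/\epsilon).$$

2. *The points lie in a metric space of doubling dimension at most $d$, where $d\ge1$, and $K_{ij}=e^{-\rho(x_i,x_j)^2/2t}$. A number $\Lambda\ge\log(n/\epsilon)$ is given such that the pairs with $\rho^2\le\Lambda t$ form a connected graph. The expected number of operations and distance evaluations is*
$$(n+\epsilon^{-2})\Lambda^{O(d)}.$$

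### 2.1 Input from sparse Laplacian solvers

We use the approximate elimination theorem of Kyng–Sachdeva [14].

**Proposition 2.4 (Sparse factorization).** *Let $L_\star$ be the Laplacian of a connected graph with $e$ positively weighted edges, and let $0<\zeta<1/2$. In expected work $e\log^{O(1)}(e/\zeta)$ one can compute a sparse Cholesky factorization of a matrix $\widetilde L_\star$ such that*
$$\tfrac12L_\star\preceq\widetilde L_\star\preceq\tfrac32L_\star$$
*with probability at least $1-\zeta$. Each application of $\widetilde L_\star^\dagger$ obeys the same work bound.*

## 3 A sampling algorithm

Set

$$\delta=\frac\epsilon{10},\quad J=\Big\lceil4\kappa\log\frac n\delta\Big\rceil,\quad\eta=\frac1{512J^2},\quad J'=24J,\quad M=\lceil12800\,\kappa J'(n+\epsilon^{-2})\rceil. \tag{3.1}$$

For a vector $y$, write $y(Q)=\sum_{j\in Q}y_j$.

### 3.1 Pilot scale and row budgets

Given $y>0$ and a row $i$, choose $Q\ni i$ with probability proportional to $\omega_Qy(Q)$. Then choose $j\in Q$ with probability proportional to $y_j$. The ratio $K_{ij}/\bar K_{ij}$ lies in $[1/\kappa,1]$ and has mean $(Ky)_i/(\bar Ky)_i$.

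By Hoeffding's inequality, $O(\kappa^2\tau^{-2}\log(n/\zeta))$ draws per row estimate every entry of $Ky$ within a factor $e^{\pm\tau}$, except with probability $\zeta$. We call this a *coarse product* of accuracy $\tau$.

Put $\tau=\eta/(8+8\log n)$. Starting from $x_0=0$, perform $\lceil\tau^{-1}\log(2\tau^{-1}\log n)\rceil$ steps of

$$x_{k+1}=-(1-\tau)\log(Ke^{x_k}), \tag{3.2}$$

using coarse products of accuracy $\tau^2$. The *pilot* $b$ is the exponential of the last iterate. Define, without forming them,

$$A=\operatorname{diag}(b)K\operatorname{diag}(b),\quad w=A1,\quad W=\operatorname{diag}(w),\quad S=I-\tfrac12(W+A).$$

Define $\bar A$ and $\bar w$ in the same way from $\bar K$. The vector $\bar w$ is computed exactly.

A *request* is a vector $m^0\ge1$ with $\|m^0\|_1\le2M$. Its *budget* $m$ is obtained by evaluating

$$2\sum_{k<k_0}\Big(1+\frac1{2J}\Big)^{-k}A^km^0,\qquad k_0=\lceil4J\log(800J^2M)\rceil, \tag{3.3}$$

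with coarse products of accuracy $1/(100Jk_0)$. If $\|m\|_1>20JM$, the algorithm stops and returns zero.

### 3.2 Random scales

Fix a budget $m$. A *sampled matrix* $\widehat A$ has independent rows. Row $i$ is the average of $\lceil4\kappa\eta^{-2}m_i\rceil$ independent copies of

$$\bar w_i\,(K_{ij}/\bar K_{ij})\,e_j^T,\qquad \mathbb P(j)=\bar A_{ij}/\bar w_i.$$

Thus $\mathbb E\widehat A=A$. Put

$$\widehat r=1-\widehat A1,\qquad\widehat S=I-\tfrac12\{\operatorname{diag}(\widehat A1)+\widehat A\},\qquad\widehat R=\tfrac12\sum_{k=0}^{J-1}\widehat S_k\cdots\widehat S_1,$$

where the $\widehat S_k$ are independent copies of $\widehat S$. For the integer intervals $[i,k]\subset[1,J]$, in order of increasing length, compute and store

$$H_{[i,i]}=\widehat R\,\widehat r,\qquad H_{[i,k]}=-\widehat R\sum_{j=i}^{k-1}H_{[i,j]}\circ\widehat AH_{[j+1,k]}\quad(i<k). \tag{3.4}$$

Every occurrence of $\widehat R$, $\widehat r$ or $\widehat A$ uses fresh samples. The *random scale* is

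$$\widehat a=b\circ\Big(1+\sum_{k=1}^JH_{[1,k]}\Big). \tag{3.5}$$

It uses $O(J^3)$ sampled matrices.

### 3.3 Energy sampling and preconditioned solves

Fix $L=L_\pm$ and write $\nabla_{ij}v=v_i\pm v_j$, so that

$$z^TLv=\tfrac12\sum_{i,j}P_{ij}\nabla_{ij}z\,\nabla_{ij}v.$$

For the minus sign let $v_Q$ be the $b$-weighted mean of $v$ on $Q$. For the plus sign let $v_Q=0$. Define a symmetric matrix $B$ by

$$\|v\|_B^2=\sum_Q\omega_Qb(Q)\sum_{i\in Q}b_i(v_i-v_Q)^2. \tag{3.6}$$

For the plus sign $B$ is diagonal, and we set $N=B^{-1}/16$. For the minus sign, introduce a vertex for each $Q$ and join it to every $i\in Q$ with weight $\omega_Qb(Q)b_i$. This connected graph has at most $\kappa n$ edges. Apply Proposition 2.4 with $\zeta=\epsilon/2$. Let $N$ be $1/16$ times the compression of $\widetilde L_\star^\dagger$ to the vectors $(g,0)$ with $g\in1^\perp$.

We next define a random approximation $Y(v)$ of $Lv$. If $\|v\|_B=0$, set $Y(v)=0$. Otherwise put

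$$\pi_{ij}=\frac1{2\|v\|_B^2}\sum_{Q\ni i,j}\omega_Qb_ib_j\{(v_i-v_Q)^2+(v_j-v_Q)^2\},\qquad\pi_i=\sum_j\pi_{ij}.$$

This is a probability law on ordered pairs. To sample it, choose $(Q,i)$ in proportion to its term in (3.6), choose $j\in Q$ in proportion to $b_j$, and swap $i,j$ with probability $1/2$. All marginals $\pi_i$ are found in $O(\kappa n)$ operations.

Compute a budget for the request $m_i^0=1+M\pi_i$. With this budget, draw two independent random scales $\widehat a,\widehat a'$. Independently draw $M$ pairs from $\pi$, and set

$$Y(v)=\frac1{2M}\sum_{\text{sampled }(i,j)}\frac{\widehat a_iK_{ij}\widehat a_j'}{\pi_{ij}}\,(\nabla_{ij}v)(e_i\pm e_j). \tag{3.7}$$

Finally iterate, with fresh samples at each step,

$$v_0=0,\qquad v_{k+1}=v_k+N\{g-Y(v_k)\},\qquad\widehat v=v_{J'}. \tag{3.8}$$

For the metric, run this solver for each $g_\beta$ and each sign with accuracy $\epsilon/10$. Form $\frac t{2n}g_\alpha^T(\widehat v_{\beta,-}-\widehat v_{\beta,+})$, and take entrywise medians over $O(\log(p/\epsilon))$ independent repetitions.

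## 4 Normalization bounds

One solve uses $J^{O(1)}$ coarse products. Choose their failure probabilities to sum to at most $\epsilon/2$. For the analysis, replace any inaccurate coarse product by the exact product, and an inaccurate $\widetilde L_\star$ by $L_\star$. This modified run agrees with the actual run with probability at least $1-\epsilon$. All moment bounds below refer to the modified run, conditionally on $b$ and $N$.

**Lemma 4.1 (Pilot and budgets).** *The pilot satisfies $\|w-1\|_\infty\le\eta$. Every budget satisfies*

$$m\ge m^0,\qquad Am\le(1+1/J)m,\qquad\|m\|_1\le20JM. \tag{4.1}$$

*Proof.* The map $F(x)=-\log(Ke^x)$ is nonexpansive in the sup norm. It fixes $x_*=\log a$, and $\|x_*\|_\infty\le\log n$. Let $x_\tau$ be the fixed point of the contraction $(1-\tau)F$. Since

$$\|x_\tau-x_*\|_\infty\le(1-\tau)\|x_\tau-x_*\|_\infty+\tau\log n,$$

we have $\|x_\tau\|_\infty\le2\log n$. The last iterate $x_k$ of (3.2) is therefore within $2(1-\tau)^k\log n+\tau\le2\tau$ of $x_\tau$. Hence

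$$\|\log w\|_\infty=\|x_k-F(x_k)\|_\infty\le4\tau+\frac\tau{1-\tau}\|x_\tau\|_\infty\le\frac\eta2.$$

For the budget, let $\theta=(1+1/(2J))^{-1}$ and $m^*=\sum_{k\ge0}\theta^kA^km^0$. The $\ell^1$ operator norm of $\theta A$ is at most $\theta(1+\eta)\le1-1/(4J)$. Thus

$$m^*\ge m^0\ge1,\qquad Am^*\le m^*/\theta,\qquad\|m^*\|_1\le8JM.$$

The terms with $k\ge k_0$ have total norm at most $1/(100J)$. All terms are nonnegative, so the coarse products change the truncated sum by a factor within $e^{\pm1/(100J)}$. It follows that $|\log(m_i/2m_i^*)|\le1/(20J)$ for every $i$, which gives (4.1). □

Put $r=1-w$ and $R_J=\frac12\sum_{k<J}S^k$. The deterministic counterpart of (3.4) is

$$h_1=R_Jr,\qquad h_k=-R_J\sum_{j=1}^{k-1}h_j\circ Ah_{k-j}. \tag{4.2}$$

We will use the following bound for nonnegative sequences. If $\eta'\le\eta$, then

$$c_1\le8J\eta',\quad c_k\le8J\sum_{j<k}c_jc_{k-j}\qquad\Longrightarrow\qquad c_k\le16J\eta'2^{-k}. \tag{4.3}$$

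Indeed, the Catalan recursion bounds $c_k$ by $4^{k-1}(8J)^{k-1}(8J\eta')^k$, and $256J^2\eta'\le1/2$.

**Lemma 4.2 (Scale expansion).** *For every $b>0$ we have $W+A\succeq W/\kappa$. If also $\|r\|_\infty\le\eta$, then $h=a/b-1$ satisfies*

$$\|h\|_\infty\le16J\|r\|_\infty\le\frac1{32J},\qquad\Big\|h-\sum_{k\le J}h_k\Big\|_\infty\le\frac\delta2. \tag{4.4}$$

*Proof.* The matrix $\bar A$ is a sum of positive semidefinite rank-one matrices, and $\bar w\ge w$. Hence

$$v^T(W+A)v=\frac12\sum A_{ij}(v_i+v_j)^2\ge\frac1{2\kappa}\sum\bar A_{ij}(v_i+v_j)^2\ge\frac1\kappa v^TWv.$$

Also $W+A\preceq2W$. When $\|r\|_\infty\le\eta$, these bounds give $\|S\|_{2\to2}\le1-1/(4\kappa)$, and so $\|S^J\|_{\infty\to\infty}\le\sqrt n\,e^{-J/(4\kappa)}\le\delta$. The entrywise inequality

$$|S|\le I-W/2+A/2 \tag{4.5}$$

gives $\|S\|_{\infty\to\infty}\le1$. Consequently $R_J$ has sup-operator norm at most $J/2$. The inverse $R=(W+A)^{-1}=(I-S^J)^{-1}R_J$ has norm at most $J$.

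The scaling equation for $b\circ(1+h)$ is

$$h=R(r-h\circ Ah).$$

Run (4.2) with $R$ in place of $R_J$. By (4.3), the resulting series converges to a solution of norm at most $16J\|r\|_\infty<1$. Uniqueness of the positive scale identifies this solution with $a/b-1$.

Likewise $h'=\sum_{k\ge1}h_k$ has norm at most $1/(32J)$ and solves $h'=R_J(r-h'\circ Ah')$. Subtracting, and using $R-R_J=S^JR$, gives

$$\|h-h'\|_\infty\le\|S^Jh\|_\infty+J(\|h\|_\infty+\|h'\|_\infty)\|h-h'\|_\infty\le\frac\delta{32J}+\frac1{16}\|h-h'\|_\infty.$$

The tail $\sum_{k>J}h_k$ has norm at most $2^{-J}/(32J)\le\delta/32$. This proves (4.4). □

The next lemma is the central estimate. It bounds the whole covariance matrix, which allows the noise to cancel when the coordinates are later summed.

**Lemma 4.3 (Nearly unbiased scales).** *Condition on a budget $m$ and put $Z=\widehat a/a$. The mean $\bar z=\mathbb EZ$ does not depend on $m$, and for every $f\in\mathbb R^n$,*

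$$\|\bar z-1\|_\infty\le\delta,\qquad\operatorname{Var}(f^TZ)\le\sum_i\frac{f_i^2}{m_i},\qquad\max_i\mathbb EZ_i^2\le4. \tag{4.6}$$

*Proof.* For a random vector $X$, let $\sigma(X)$ be the least number such that $\operatorname{Var}(f^TX)\le\sigma(X)^2\sum f_i^2/m_i$ for all $f$. Define

$$\mathcal N(X)^2=\|\mathbb EX\|_\infty^2+\sigma(X)^2.$$

This norm obeys the triangle inequality without any independence assumption. Since $m_i\ge1$, we have $\mathbb EX_i^2\le\mathcal N(X)^2$.

*Products.* If $X$ and $X'$ are independent, conditioning on $X'$ gives

$$\operatorname{Var}\big(f^T(X\circ X')\big)\le\big\{\sigma(X)^2\mathcal N(X')^2+\|\mathbb EX\|_\infty^2\sigma(X')^2\big\}\sum_i\frac{f_i^2}{m_i}.$$

Adding the bound for the mean yields

$$\mathcal N(X\circ X')\le\mathcal N(X)\mathcal N(X'). \tag{4.7}$$

*Sampled matrices.* Let $T$ be $A$ or $S$. By Lemma 4.1 and (4.5), both $|T|1\le(1+1/J)1$ and $|T|m\le(1+1/J)m$. Cauchy–Schwarz and symmetry give

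$$\sum_j\frac{(Tf)_j^2}{m_j}\le\sum_j\frac{(|T|m)_j}{m_j}\sum_i|T_{ji}|\frac{f_i^2}{m_i}\le(1+1/J)^2\sum_i\frac{f_i^2}{m_i}.$$

Thus $\mathcal N(TX)\le(1+1/J)\mathcal N(X)$. For any fixed array $\xi$, the sampling rule and $\bar w_i\le2\kappa$ give

$$\operatorname{Var}\Big(\sum_j\widehat A_{ij}\xi_{ij}\Big)\le\frac{\eta^2}{2m_i}\sum_jA_{ij}\xi_{ij}^2. \tag{4.8}$$

Suppose $\widehat A$ is independent of $X$. Apply (4.8) conditionally with $\xi_{ij}=X_j$, or with $\xi_{ij}=(X_i+X_j)/2$. The rows are conditionally independent and $w_i\le2$, so sampling adds at most $\eta^2\mathcal N(X)^2$ to $\sigma^2$. Therefore

$$\mathcal N(\widehat AX),\ \mathcal N(\widehat SX)\le(1+2/J)\mathcal N(X),\qquad\mathcal N(\widehat RX)\le4J\,\mathcal N(X). \tag{4.9}$$

Taking $\xi=1$ in (4.8) also gives $\mathcal N(\widehat r)\le2\eta$.

*The recursion.* The vector $H_{[i,k]}$ depends only on samples drawn for subintervals of $[i,k]$. The two factors in each product in (3.4) are consequently independent. Induction gives $\mathbb EH_{[i,k]}=h_{k-i+1}$, which does not involve $m$.

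Let $c_k$ be the largest value of $\mathcal N(H_I)$ over intervals $I$ of length $k$. By (4.7) and (4.9), these numbers satisfy the hypothesis of (4.3) with $\eta'=\eta$. Their sum is at most $1/(32J)$. Since

$$Z=\Big(1+\sum_{k\le J}H_{[1,k]}\Big)\Big/(1+h),$$

Lemma 4.2 gives the first two bounds in (4.6). They imply the third. □

## 5 Inverse and metric error bounds

We now show that the noise in (3.7) is small in every direction, although the sampling law depends only on $v$.

**Lemma 5.1 (Energy comparison).** *For either sign, and every $v$ with $\|v\|_B>0$,*

$$\frac1{48\kappa}L^\dagger\preceq N\preceq\frac12L^\dagger,\qquad P_{ij}(\nabla_{ij}v)^2\le16\kappa\|v\|_L^2\,\pi_{ij}. \tag{5.1}$$

*Proof.* For the minus sign, $\frac12\sum\bar A_{ij}(\nabla_{ij}v)^2$ equals $\|v\|_B^2$. For the plus sign it equals

$$\|v\|_B^2+\sum_Q\omega_Q\Big(\sum_{i\in Q}b_iv_i\Big)^2,$$

which is at most $2\|v\|_B^2$. Lemma 4.2 and (2.2) give $\bar A/(2\kappa)\le P\le2\bar A$. Hence $B/(2\kappa)\preceq L\preceq4B$.

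For the minus sign, $\|v\|_B^2$ is the minimum of the energy of $L_\star$ over the values at the added vertices. The variational formula for the inverse then gives $g^TB^\dagger g=(g,0)^TL_\star^\dagger(g,0)$ for $g\in1^\perp$. For both signs we therefore have $B^\dagger/24\preceq N\preceq B^\dagger/8$. This proves the first assertion.

For the second, use $(\nabla_{ij}v)^2\le2(v_i-v_Q)^2+2(v_j-v_Q)^2$ in each $Q\ni i,j$. This gives $\bar A_{ij}(\nabla_{ij}v)^2\le4\|v\|_B^2\pi_{ij}$, and the comparisons above finish the proof. □

**Lemma 5.2 (Sampled products).** *There is a symmetric matrix $L'$, independent of $v$, with $(1-\delta)^2L\preceq L'\preceq(1+\delta)^2L$, such that for all deterministic $v,z$,*

$$\mathbb EY(v)=L'v,\qquad\operatorname{Var}\big(z^TY(v)\big)\le\frac{200\kappa}M\|v\|_L^2\|z\|_L^2. \tag{5.2}$$

*Proof.* Let $L'$ be the matrix of the form $\frac12\sum P_{ij}\bar z_i\bar z_j\nabla_{ij}z\,\nabla_{ij}v$. Lemma 4.3 gives the comparison with $L$. If $\|v\|_B=0$, then $L'v=0$ and there is nothing more to prove.

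Otherwise condition on the budget. Put $Z=\widehat a/a$, $Z'=\widehat a'/a$ and $\Xi_{ij}=\frac12P_{ij}\nabla_{ij}v\,\nabla_{ij}z$. By (5.1), $\Xi_{ij}$ vanishes whenever $\pi_{ij}$ does. Hence

$$\mathbb E[z^TY(v)\mid Z,Z']=Z^T\Xi Z',$$

and independence of the scales gives $\mathbb EY(v)=L'v$.

By (4.6) and (5.1), the expected conditional variance due to the sampled pairs is at most

$$\frac{16}M\sum_{\pi_{ij}>0}\frac{\Xi_{ij}^2}{\pi_{ij}}\le\frac{128\kappa}M\|v\|_L^2\|z\|_L^2.$$

For the scales, let $s_i=\sum_j|\Xi_{ij}|$. Minkowski's inequality gives $\mathbb E(\Xi Z')_i^2\le4s_i^2$. Conditioning on $Z'$, and using (4.6) and the symmetry of $\Xi$, gives

$$\operatorname{Var}(Z^T\Xi Z')\le\sum_i\frac{\mathbb E(\Xi Z')_i^2+(\Xi\bar z)_i^2}{m_i}\le8\sum_i\frac{s_i^2}{m_i}.$$

Cauchy–Schwarz and (5.1) give

$$s_i^2\le4\kappa\|v\|_L^2\,\pi_i\sum_jP_{ij}(\nabla_{ij}z)^2.$$

Since $m_i\ge M\pi_i$, the scales contribute at most $64\kappa M^{-1}\|v\|_L^2\|z\|_L^2$. The mean is the same for every budget, so removing the conditioning adds no variance. □

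*Proof of Theorem 2.1.* Work on $\operatorname{ran}L$, where $L/2\preceq L'\preceq2L$. By Lemma 5.1, $U=I-NL'$ is selfadjoint for the $L'$ inner product, with spectrum in $[0,1-1/(96\kappa)]$. Put $v_*=L'^\dagger g$ and $\xi_j=Y(v_j)-L'v_j$. Then

$$v_k=(I-U^k)v_*-\sum_{j<k}U^{k-1-j}N\xi_j.$$

The $\xi_j$ are martingale differences. Each matrix $U^lN$ is symmetric, and $\|U^lNf\|_{L'}\le\|f\|_{L'^\dagger}$. Lemma 5.2 therefore yields

$$\operatorname{Var}(f^Tv_k)\le\frac{800\kappa}M\|f\|_{L'^\dagger}^2\sum_{j<k}\mathbb E\|v_j\|_{L'}^2. \tag{5.3}$$

Sum this over an $L'^\dagger$-orthonormal basis, which has at most $n$ elements, to obtain

$$\mathbb E\|v_k\|_{L'}^2\le\|v_*\|_{L'}^2+\frac{800\kappa n}M\sum_{j<k}\mathbb E\|v_j\|_{L'}^2.$$

Since $M\ge1600\kappa nJ'$, induction gives $\mathbb E\|v_k\|_{L'}^2\le2\|v_*\|_{L'}^2$ for $k\le J'$. Substitution in (5.3) gives

$$\operatorname{Var}(f^T\widehat v)\le\frac{6400\kappa J'}M\|f\|_{L^\dagger}^2\|g\|_{L^\dagger}^2\le\frac{\epsilon^2}2\|f\|_{L^\dagger}^2\|g\|_{L^\dagger}^2.$$

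The operator $U^{J'}$ has $L'$-norm at most $\delta$, so the bias satisfies

$$\|\mathbb E\widehat v-L^\dagger g\|_L\le\|U^{J'}v_*\|_L+\|(L'^\dagger-L^\dagger)g\|_L\le(2\delta+3\delta)\|g\|_{L^\dagger}.$$

As $5\delta=\epsilon/2$, this proves (2.4).

For the metric, (2.4) and Cauchy–Schwarz bound the root-mean-square error of one modified repetition by $(\epsilon/10)\sqrt{E_\alpha E_\beta}$. An actual repetition thus violates the bound for a given entry with probability at most $1/100+\epsilon/5<1/4$. Taking medians proves (2.5).

The costs of one solve are as follows. Each draw costs $J^{O(1)}$ once cumulative weights have been stored.

| Operation | Number of calls | Work per call |
|---|---|---|
| Coarse product | $J^{O(1)}$ | $nJ^{O(1)}$ |
| Factorization, or application of $N$ | $O(J)$ | $nJ^{O(1)}$, expected |
| Sampled matrix | $O(J^4)$ | $MJ^{O(1)}$ |
| Pair sample (3.7) | $O(J)$ | $MJ^{O(1)}$ |

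Together with (3.1), these give (2.3). □

The same proof with $b=\widehat a=\widehat a'=1$ and $P$ replaced by $K$ gives (2.4) for the ordinary Laplacian $\operatorname{diag}(K1)-K$. In particular, it computes a given effective resistance to relative error $\epsilon$ with work (2.3).

### 5.1 The matching lower bound

*Proof of Theorem 2.2.* Divide the indices into two halves. Let the off-diagonal entries within each half be $1/2$. Across the halves put $K_{ij}=n^{-4}y_{ij}$, with $y_{ij}\in\{1,2\}$. Then $K\succeq(1/2-n^{-3})I$. The two halves with weight one, and the full set with weight $2n^{-4}$, form a $3$-envelope that does not depend on $y$.

Take the constant vector $b=(n/4+1/2)^{-1/2}$. Its residual is $O(n^{-4})$. Lemma 4.2, applied with $\delta=1/20$, gives $P_{ij}=A_{ij}(1+O(n^{-3}))$.

Let $g$ be $1$ on the first half and $-1$ on the second. Let $\phi\asymp n^{-3}$ be the total $A$-weight of the edges between the halves. Testing the variational formula with multiples of $g$ gives

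$$g^T(W-A)^\dagger g\ge n^2/(4\phi).$$

For an upper bound, send a total flow $n/2$ across the cut in proportion to the edge weights. This has energy $n^2/(4\phi)$. The remaining demands are $O(1)$ at each vertex and sum to zero in each half. The Laplacian of either half has gap at least $1/2$, so they can be routed with energy $O(n)$.

Thomson's principle and $g^TL_+^{-1}g\le n$ now show that both $G_{11}$ and $E_1$ equal

$$\frac{tn}{8\phi}\big(1+O(n^{-3})\big).$$

It suffices to treat $\epsilon\ge1/n$. An output satisfying (2.5) then determines the average of the $y_{ij}$ within $10\epsilon$.

Draw the $n^2/4$ variables independently with $\mathbb P(y_{ij}=2)=1/2\pm30\epsilon$. Their average is within $10\epsilon$ of its mean with probability at least $0.99$. The algorithm therefore identifies the sign with probability at least $0.65$. Each new query contributes $O(\epsilon^2)$ to the relative entropy between the two transcripts. Pinsker's inequality forces $\Omega(\epsilon^{-2})$ expected queries.

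Finally, compare the score $0$ with the $n/2$ scores $e_i-e_{i+n/2}$, for $i$ in the first half. For the zero score the output must be zero. For each of the others, the minus energy is at least of order $n^3$ and the plus energy is at most $2$, so zero is not an admissible output. Distinguishing these cases requires reading $\Omega(n)$ score values. □

### 5.2 Low eigenvalues

The directional bound (2.4) survives composition. This gives access to the eigenvalues used in diffusion maps.

**Corollary 5.3 (Isolated low spectrum).** *Let $0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $L_-$ on $1^\perp$. Suppose we are given a $\kappa$-envelope, an index $k$, and numbers $\gamma>0$ and $q\ge2$ such that*

$$\gamma/q\le\lambda_1\le\lambda_k\le\gamma,\qquad\lambda_{k+1}\ge(1+1/q)\gamma.$$

*Then $\lambda_1,\dots,\lambda_k$ can be computed to relative error $\epsilon$, with probability at least $2/3$, in expected work $(n+\epsilon^{-2})\{kq\kappa\log(n/\epsilon)\}^{O(1)}$.*

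*Proof.* Work on $1^\perp$. Say that a matrix $T$ is *available at level $\tau$* if, given $y$, we can produce $Ty+e$ with $\mathbb E(f^Te)^2\le\tau^2|f|^2|y|^2$ for all $f$. This implies $\mathbb E|e|^2\le n\tau^2|y|^2$. Theorem 2.1 makes $T=(\gamma/q)L_-^\dagger$ available at any level $\tau$, since $0\preceq T\preceq I$.

Run the Chebyshev recurrence for $T$ up to degree $l$ with fresh calls. Each error is propagated by a Chebyshev polynomial of the second kind, of norm at most $l$. If $4l^2\tau\sqrt n\le1$, induction bounds the root-mean-square norm of every iterate by $2|y|$. Each Chebyshev polynomial is then available at level $4l^2\tau$. A polynomial of degree $l$ bounded by one on $[-1,1]$ has Chebyshev coefficients at most two, so it is available at level $8l^3\tau$.

The top $k$ eigenvalues of $T$ are at least $1/q$, and the others are at most $1/(q+1)$. Let $\Pi$ project onto the top $k$ eigenvectors. By Hoeffding's inequality, a binomial tail probability with success parameter $(1+x)/2$ gives a bounded polynomial of degree $O(q^4\log(1/\tau_1))$ whose value at $T$ is within $\tau_1/2$ of $\Pi$. Thus $\Pi$ and $T\Pi$ are available within the stated work at level

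$$\tau_1=\min\{\epsilon,n^{-1/2}\}(kq\log n)^{-C},$$

for any fixed $C$. For large $C$, all the calls agree with their modified runs with probability at least $0.99$.

Start with a standard Gaussian $y_0$ and apply the approximation of $\Pi$ repeatedly, for $j_1=\lceil\log_2n\rceil$ steps. Put $s_j=(\mathbb E|y_j|^2)^{1/2}$ and $\theta=\tau_1\sqrt n$. From $s_{j+1}\le(1+\theta)s_j$ we get $s_j\le2\sqrt n$. Since $\Pi$ has rank $k$,

$$\big(\mathbb E|\Pi(y_j-y_0)|^2\big)^{1/2}\le2j\theta\sqrt k.$$

Hence $s_{j+1}\le2\sqrt k+s_j/2$, and so $s_{j_1}\le5\sqrt k$.

Let $F$ have $k$ independent copies of $y_{j_1}$ as columns. A standard Gaussian $k\times k$ matrix has least singular value at least $c/\sqrt k$ with probability $0.95$. For large $C$ we therefore have, with probability at least $0.9$,

$$\|F\|=O(k),\qquad F^T\Pi F\succeq(c'/k)I.$$

The generalized eigenvalues of $(F^TT\Pi F,\ F^T\Pi F)$ are exactly $\gamma/(q\lambda_i)$ for $i\le k$. With probability at least $0.9$, fresh calls estimate both matrices within $O(k^{O(1)}\tau_1)$ in norm. After symmetrization, the min–max principle bounds the relative eigenvalue errors by $O(qk^{O(1)}\tau_1)\le\epsilon/2$. Bisection solves the small eigenproblem within the stated work. □

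### 5.3 Inference from the computed metric

**Corollary 5.4 (Transfer of root-n limits).** *Let $\widehat G_n$ be a fixed finite linear combination of metrics (2.1) built from random data. Suppose that every $E_\alpha$ is $O_{\mathbb P}(1)$. Suppose also that, with probability tending to one, each kernel meets the hypotheses of Theorem 2.1 or Corollary 2.3, with $d$ fixed and with $\kappa$, $\log\Delta$ or $\Lambda$ bounded by a fixed power of $\log n$. Then $n\log^{O(1)}n$ operations, multiplied by $D$ for data in $\mathbb R^D$, suffice to return $\widetilde G_n$ with*

$$\sqrt n\,\|\widetilde G_n-\widehat G_n\|\longrightarrow0\quad\text{in probability.}$$

*Every root-n limit law of $\widehat G_n$ therefore holds for $\widetilde G_n$. If the hypotheses also hold for a bootstrap resample under the joint law, bootstrap consistency transfers as well.*

*Proof.* Take $\epsilon=1/(\sqrt n\log n)$, and stop any run that exceeds $\log n$ times its expected-work bound. Such a stop has vanishing probability. Apply (2.5) and Slutsky's lemma. For the bootstrap, the rescaled numerical error tends to zero in joint probability. Its conditional tail probabilities then tend to zero in mean. □

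## 6 Examples and computational resources

*Proof of Corollary 2.3(1).* Rescale so that $t=1$, and write $\varphi(r)=(1+r^2)^{-s}$. By the Johnson–Lindenstrauss lemma, a Gaussian projection gives points $y_i\in\mathbb R^k$, with $k=O(\log(n/\epsilon))$, such that

$$|x_i-x_j|\le|y_i-y_j|\le2|x_i-x_j|$$

for all pairs, except with probability $\epsilon/2$.

We use shifted grids, as in Chan [8]. Let $r$ range over the powers of two from $1$ to an upper bound of order $\Delta$ for the diameter. At each $r$, take the $k+1$ half-open grids of side $2r(k+1)$ shifted by $2rj(1,\dots,1)$, for $0\le j\le k$. Give each occupied cell the weight $4^s\varphi(r)$. Every point belongs to $O(k\log\Delta)$ cells.

If $|x_i-x_j|\le r$, each coordinate separates $y_i$ from $y_j$ in at most one of the grids at scale $r$. Some cell therefore contains both points. Choosing the smallest such $r$ gives $\bar K_{ij}\ge K_{ij}$.

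Conversely, a common cell at scale $r$ forces $|x_i-x_j|\le2(k+1)^{3/2}r$. Its weight is then at most $\{16(k+1)^3\}^sK_{ij}$. The cells thus form an envelope with $\kappa=\log^{O_s(1)}(n\Delta/\epsilon)$. Apply Theorem 2.1 with accuracy $\epsilon/2$, evaluating $K$ at the original points. □

*Proof of Corollary 2.3(2).* Again set $t=1$, and let $r_0=C\sqrt\Lambda$ for a large absolute constant $C$. Partition the points into cells of radius at most $1/r_0$ about $1/r_0$-separated centers. For every unordered pair of centers $c,c'$ at distance at most $r_0$, including $c=c'$, give the union of their cells the weight $e^{3-\rho(c,c')^2/2}$. By the doubling property, each point lies in at most $\min\{n,\Lambda^{O(d)}\}$ sets.

The usual top-down net construction finds these sets. Connectivity bounds the diameter by $n\sqrt\Lambda$, so there are $O(\log(n\Lambda))$ dyadic scales above $1/r_0$. At scale $r$, keep a greedy net and lists of the centers within $r_0^2r$ of one another. To build the net and lists at scale $r/2$, compare a point only with new centers in the cells listed for its old cell. There are $\Lambda^{O(d)}$ such centers, so the total cost is $n\Lambda^{O(d)}$.

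Let $K'$ agree with $K$ on pairs that share a set, and vanish elsewhere. For a retained pair with centers $c,c'$,

$$\tfrac12\big|\rho(x_i,x_j)^2-\rho(c,c')^2\big|\le3.$$

The sets therefore form an envelope of $K'$ with $\kappa\le e^6\min\{n,\Lambda^{O(d)}\}$. Also

$$|K-K'|\le\sigma:=e^{-(r_0-1)^2/2},$$

and $K'$ retains all pairs with $\rho^2\le\Lambda$.

It remains to compare the normalized matrices $P$ and $P'$. Use the exact scale of $K$ as the vector $b$ in Lemma 4.2 for $K'$. Its residual is at most $n\sigma$. We have $J\le e^{O(\Lambda)}$ with a constant independent of $C$, so the lemma applies for large $C$. It gives $\|P-P'\|_{2\to2}=O(Jn\sigma)$.

Lemma 4.2 also gives $I+P'\succeq I/\kappa$. The entries of $P'$ are at least $n^{-2}e^{-\Lambda/2}$ on a connected graph, so a path bound gives $I-P'\succeq n^{-4}e^{-\Lambda/2}I$ on $1^\perp$. For large $C$, the forms of $I\pm P$ and $I\pm P'$ consequently agree within factors $1\pm\epsilon/100$. Apply Theorem 2.1 to $K'$ with accuracy $\epsilon/2$. □

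### 6.1 The periodic heat kernel

Consider the model and bandwidths of [18], where $t\asymp n^{-\beta}$ with $\beta d<1$. The heat kernel, divided by its diagonal value, differs from the Gaussian of the torus distance by $O(e^{-1/(8t)})$. For $\Lambda=O(\log n)$, this is absorbed by $\sigma$ in the preceding proof.

With probability tending to one, both the sample and a bootstrap resample occupy every cell of a grid of side comparable to $\sqrt t$. This gives the connectivity hypothesis. The gap bound in [18, Lemma 4.2], with its bootstrap version in the proof of Theorem 2.1 there, gives $E_\alpha=O_{\mathbb P}(1)$.

Corollary 5.4 thus recovers the Gaussian limit and bootstrap consistency of [18] with randomized work $n\log^{O(d)}n$ per evaluation. A consistent covariance estimate costs a further $O(n)$ operations: run the algorithm of [18], with work exponent at most two, on the first $\lfloor\sqrt n\rfloor$ observations.

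### 6.2 Resource counts and scope

With the schedule (3.1), the random scales in one solve read $O(\kappa^2J^{10}(n+\epsilon^{-2}))$ kernel entries. We have not optimized these powers and make no claim about practical running times.

Theorem 2.2 concerns the class of all kernels with an envelope, and a particular geometric family may admit a faster method. The results do not give near-linear work for Gaussian kernels at small bandwidth on data of unrestricted intrinsic dimension. Outside the torus model, Corollary 5.4 transfers a population limit theorem when one is available; it does not prove one.
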